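# Near-minimal Roesser realizations of generic convolutional layers with unequal channel sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Roesser realization of a 2-D convolutional layer is known to be minimal if the numbers of input and output channels agree and the leading kernel coefficient is invertible. We study unequal channel numbers $p<m$, for almost all kernels. For $3\times3$ kernels, where the standard realization has $2(m+p)$ states, the minimal state dimension lies between $8mp/(m+p)$ and $8mp/(m+p)+4$ if $m\le 3p$. We determine it exactly if $m\ge5p$, and up to four percent plus four states in between. For $(r+1)\times(r+1)$ kernels with $m\le4p$, it differs from $2r\sqrt{mp}$ by at most $\frac43(m-p)+\frac r{4p}$. The realizations are real, and the lower bounds apply to all Roesser models, including those with internal feedback.

## 1. Introduction and main result

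Apart from a bias, which requires no states, a 2-D convolutional layer is a map

$$y[i_1,i_2]=\sum_{t_1=0}^{r_1}\sum_{t_2=0}^{r_2}K[t_1,t_2]\,u[i_1-t_1,i_2-t_2] \tag{1}$$

with $K[t_1,t_2]\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$, $r_1,r_2\ge1$, and zero padding. A *realization of size* $(n_1,n_2)$ is a real Roesser model

$$\begin{bmatrix}x_1[i_1+1,i_2]\\ x_2[i_1,i_2+1]\\ y[i_1,i_2]\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}&B_1\\A_{21}&A_{22}&B_2\\C_1&C_2&D\end{bmatrix}\begin{bmatrix}x_1[i_1,i_2]\\x_2[i_1,i_2]\\u[i_1,i_2]\end{bmatrix},\qquad x_k\in\mathbb R^{n_k},$$

that reproduces (1) from zero boundary states. Let $n_{\min}$ be the least possible value of $n=n_1+n_2$. This number governs the size of the linear matrix inequalities used to analyze the layer.

Pauli, Gramlich and Allgöwer (2024) give a realization of size $(c_{\rm out}r_1,c_{\rm in}r_2)$, which we call *standard*. They prove that it is minimal if $c_{\rm in}=c_{\rm out}$ and $K[r_1,r_2]$ is invertible, and they leave other channel sizes open. To treat these, put

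$$p=\min\{c_{\rm in},c_{\rm out}\},\qquad m=\max\{c_{\rm in},c_{\rm out}\},\qquad e=m-p,$$

and assume $e\ge1$ throughout. "Almost all" refers to Lebesgue measure on the real kernels of a given format.

For square kernels, the standard state dimension is proportional to the arithmetic mean of $m$ and $p$. For $3\times 3$ kernels and moderate channel ratios, the minimal one is governed by the harmonic mean.

**Theorem 1.** *Let $r_1=r_2=2$ and $\nu=8mp/(m+p)$. The following holds for almost all kernels.*

*(a) If $m\le3p$, then $\nu\le n_{\min}\le4\lfloor\nu/4\rfloor+4$.*

*(b) If $3p<m<5p$, then $0.96\,\nu\le n_{\min}\le4\lfloor\nu/4\rfloor+4$.*

*(c) If $m\ge5p$, then $n_{\min}=\max\{\lceil20p/3\rceil,\ \min\{m,8p\}\}$.*

For any kernel size, states can be traded between the two directions while the product $n_1n_2$ stays almost fixed. For $m\le4p$, this product can be lowered only by a term linear in the state dimension.

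**Theorem 2.** *The following holds for almost all kernels.*

*(a) For each $s\in\{0,\dots,r_2\}$ there is a realization with*
$$n_2=pr_2+es,\qquad n_1=r_1\lceil mpr_2/n_2\rceil .$$

*(b) Every realization satisfies $n_k\ge pr_k$ and, with $\Delta=n-p(r_1+r_2)$,*
$$mp\,r_1r_2\le\begin{cases}n_1n_2+e\Delta&\text{if }m\le3p,\\ n_1n_2+m\Delta&\text{if }m\le4p,\\ 2n_1n_2+m\Delta&\text{if }m>4p.\end{cases}$$

*(c) If $r_1=r_2=r$ and $m\le4p$, then*
$$2r\sqrt{mp}-\tfrac43e\ \le\ n_{\min}\ \le\ 2r\sqrt{mp}+e+\tfrac r{4p}.$$
*If $r_1=r_2=r$ and $m>4p$, the upper bound still holds, and $n_{\min}\ge r\sqrt{2mp}-m$.*

Both theorems are proved in Section 4.

## 2. Related work and background

The model goes back to Roesser (1975), and its minimality has been studied since Kung et al. (1977). Varoufakis et al. (1987) treat scalar all-zero filters, and Doan et al. (2015) treat scalar systems of low degree. Gramlich et al. (2023) introduced Roesser models for the analysis of convolutional networks. The closest work is that of Pauli et al. (2024). For unequal channel sizes, their rank argument gives the lower bound $p(r_1+r_2)$, which does not grow with $m$.

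General construction and reduction procedures include those of Xu et al. (2008) and Zhao (2019). Abreu et al. (2026) give small Fornasini–Marchesini realizations of 2-D encoders, together with a lower bound. Boralevi et al. (2016) study the related size problem for uniform determinantal representations. We know of no earlier matching bounds for generic rectangular kernels.

Our proofs use several existing ideas. Lemma 1 is the principle behind the direct construction of Xu et al. (2008). The correspondence between block pencils and acyclic sheaves on $\mathbb P^1\times\mathbb P^1$ appears in Bielawski and Schwachhöfer (2011). Bounding the quotients of a generic object by counting parameters is a classical technique; see Schofield (1992). The count of nilpotent endomorphisms in Lemma 3 is known; see Schiffmann (2016, Section 3). Lemma 5 follows the induction of Atiyah (1957), and the preservation of semistability used there is proved for singular curves by Hernández Ruipérez et al. (2009). We include direct proofs of the cases we need. The splitting of delays in Theorem 2(a) is in the spirit of Paterson and Stockmeyer (1973).

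Section 3 translates the problem into the language of sheaves. Section 4 contains the proofs, and Section 5 gives consequences and examples.

**Notation.** We work on $X=\mathbb P^1\times\mathbb P^1$ over $\mathbb C$, with coordinates $w_k=z_k^{-1}$. Put $L_k=\{w_k=\infty\}$, $L=L_1+L_2$ and $\Gamma=r_1L_1+r_2L_2$. The canonical divisor is $-2L$. The space $P=H^0(\mathcal O(\Gamma))$ consists of the polynomials of degree at most $r_k$ in $w_k$, and $\kappa=\dim P=(r_1+1)(r_2+1)$.

A sheaf $\mathcal S$ with one-dimensional support has a class $[\mathcal S]=aL_1+bL_2$, written $(a,b)$, with $a,b\ge0$. Its multiplicity is $|\mathcal S|=a+b$ and its slope is $\mu(\mathcal S)=\chi(\mathcal S)/|\mathcal S|$. Semistability and Harder–Narasimhan (HN) filtrations refer to this slope. We have $(a,b)\cdot(a',b')=ab'+a'b$ and $\chi(\mathcal S(E))=\chi(\mathcal S)+E\cdot[\mathcal S]$.

The sheaf is *pure* if it has no nonzero subsheaf of finite support. A general section of a globally generated line bundle acts injectively on a pure sheaf. *Acyclic* means that all cohomology vanishes. Dimensions of families of sheaves are stack dimensions, so automorphisms are subtracted. For standard facts on these notions and on Quot schemes, see Huybrechts and Lehn (2010).

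## 3. Problem statement

Put $G=\sum K[t_1,t_2]w_1^{t_1}w_2^{t_2}$ and $Z=\operatorname{diag}(w_1I_{n_1},w_2I_{n_2})$. A realization is an identity

$$G=D+CZ(I-AZ)^{-1}B .$$

Transposition preserves its size, so we assume that $G$ is $p\times m$. Complex kernels form an affine space $\mathbb K$ of dimension $N=mp\kappa$. A property is *generic* if it holds outside countably many proper algebraic subsets of $\mathbb K$. It then holds for almost all real kernels.

The first lemma produces realizations.

**Lemma 1.** *Let $\Phi=[\Phi_1\ \Phi_2]$, where $\Phi_k$ is a real $p\times n_k$ polynomial matrix. Suppose that, modulo constant vectors, all columns of $\Phi$ and $G$ lie in the real span of the columns of $\Phi Z$. Then $G$ has a realization of size $(n_1,n_2)$.*

*Proof.* Write $\Phi=C+\Phi ZA$ and $G=D+\Phi ZB$. Then $\Phi Z=C(I-ZA)^{-1}Z=CZ(I-AZ)^{-1}$. ∎

For lower bounds, we attach a sheaf to each realization. Let $\mathcal P=(\mathcal O(\Gamma)/\mathcal O)^p$, so that $H^0(\mathcal P)=P^p/\mathbb C^p$. The kernel induces a map $\bar G:\mathcal O^m\to\mathcal P$. This map is generically onto, because a general $p\times m$ matrix of binary forms with $m>p$ has full rank at every point. In that case there is an exact sequence

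$$0\to\mathcal E\to\mathcal O^{p+m}\xrightarrow{[I\ \ G]}\mathcal O(\Gamma)^p\to0, \tag{2}$$

and projection to $\mathcal O^m$ identifies $\mathcal E$ with $\ker\bar G$.

By (2), a map $q:\mathcal E\to\mathcal T$ has an extension class $\xi\in H^1(\mathcal T(-\Gamma))^p$. This class acts by multiplication as a linear map $P^p\to H^1(\mathcal T)$, whose rank we call the rank of $\xi$. It annihilates the constant vectors and the columns of $G$. The pair $(G,\xi)$ determines $q$ up to an element of $H^0(\mathcal T)^{p+m}$.

**Lemma 2.** *Let $\bar G$ be onto. A realization of size $(n_1,n_2)$ yields a pure quotient $q:\mathcal E\to\mathcal T$, possibly zero, with*

$$p\Gamma+[\mathcal T]\le(n_1,n_2),\qquad H^0(\mathcal T(-L))=0,\qquad \operatorname{rank}\xi-h^0(\mathcal T)\ge pr_1r_2-|\mathcal T| .$$

*Proof.* Define $\mathcal F$ by

$$0\to\mathcal O(-L_1)^{n_1}\oplus\mathcal O(-L_2)^{n_2}\xrightarrow{I-AZ}\mathcal O^n\to\mathcal F\to0. \tag{3}$$

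The first map is injective because it is the identity at the origin. Thus $\mathcal F$ is pure of class $(n_1,n_2)$, and $\mathcal F(-L)$ is acyclic.

The matrix $B$ induces $\beta:\mathcal O^m\to\mathcal F$, with image $\mathcal F'$. The matrix $CZ(I-AZ)^{-1}$ induces a map from $\mathcal F$ to the rational vectors modulo $\mathcal O^p$, and its composite with $\beta$ is $\bar G$. Hence $\mathcal T=\mathcal E/\ker\beta$ is a subsheaf of $\mathcal F'$ with $\mathcal F'/\mathcal T=\mathcal P$. This proves purity and the first two assertions.

The sheaf $\mathcal N=\mathcal O^{p+m}/\ker q$ is an extension of $\mathcal O(\Gamma)^p$ by $\mathcal T$, and also an extension of $\mathcal F'$ by $\mathcal O^p$. Since $H^0(\mathcal F'(-L))=0$, restriction to a general curve of class $L$ gives $h^0(\mathcal F')\le|\mathcal F'|$. Therefore

$$h^0(\mathcal T)+p\kappa-\operatorname{rank}\xi=h^0(\mathcal N)\le p+p(r_1+r_2)+|\mathcal T| .\qquad∎$$

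## 4. Proofs for Theorem 1 and Theorem 2

### 4.1 A dimension count

For a pure sheaf $\mathcal T$, let $\mathcal T_f$ be the largest subsheaf whose support contains neither $L_1$ nor $L_2$. Let $\lambda_{k,i}$ be the number of Jordan blocks of size at least $i$ for the action of $z_k$ on $\mathcal T$ at the generic point of $L_k$.

**Lemma 3.** *The pure sheaves with given $[\mathcal T]=(a,b)$, $[\mathcal T_f]=(a_f,b_f)$ and $(\lambda_{k,i})$ form a family of dimension at most*

$$\tau(\mathcal T)=ab+a_fb_f-\sum_{k,i}\lambda_{k,i}^2 .$$

*Proof.* For pure sheaves $\mathcal A,\mathcal B$, Serre duality gives $\operatorname{Ext}^2(\mathcal B,\mathcal A)=\operatorname{Hom}(\mathcal A,\mathcal B(-2L))^*$. When this vanishes, Riemann–Roch gives

$$\dim\operatorname{Ext}^1(\mathcal B,\mathcal A)-\dim\operatorname{Hom}(\mathcal B,\mathcal A)=[\mathcal A]\cdot[\mathcal B]. \tag{4}$$

This applies if the supports have no common component. It also applies if no HN slope of $\mathcal B$ exceeds an HN slope of $\mathcal A$. Consequently, sheaves whose HN factors have classes $c_i$ form a family of dimension at most $\sum_{i\le j}c_i\cdot c_j\le(\sum c_i)^2$. So $\mathcal T_f$ contributes at most $2a_fb_f$.

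A pure sheaf supported on $L_k$ is a vector bundle $E$ on $\mathbb P^1$ with a nilpotent endomorphism $\phi$. We show by induction that such pairs contribute at most $-\sum_i\lambda_{k,i}^2$.

Put $F=\ker\phi$, and fix $E'=E/F$ with its induced endomorphism $\phi'$. The map $\phi$ induces an injection $\iota:E'\to E$, which embeds $F'=\ker\phi'$ in $F$. With $Q=F/F'$ and $\chi(\cdot,\cdot)$ the Euler form on $\mathbb P^1$, the choice of $F'\subset F$ contributes

$$-\chi(Q,Q)-\chi(Q,F')=-\chi(Q,F).$$

This choice determines $F+\iota E'=(F\oplus E')/F'$, which is the restriction of the extension $E$ to $\operatorname{im}\phi'\subset E'$. Its prolongations to $E'$ form a torsor under $\operatorname{Ext}^1(\operatorname{coker}\phi',F)$, with automorphisms $\operatorname{Hom}(\operatorname{coker}\phi',F)$. Since $\operatorname{coker}\phi'$ and $F'$ have equal rank and degree, they contribute $-\chi(F',F)$. The sum is $-\chi(F,F)=-\lambda_{k,1}^2$, which completes the induction.

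Finally, $\mathcal T$ is a successive extension of $\mathcal T_f$ and of pure sheaves of classes $(a-a_f,0)$ and $(0,b-b_f)$. By (4), the extensions contribute $ab-a_fb_f$. ∎

Starting from $\mathcal T/\mathcal T_f$, repeatedly divide by the subsheaf generated by a nonzero global section. The process ends at a pure sheaf $\mathcal T_*$ without sections, supported on $L$. It does not depend on the choices, since every map from $\mathcal T/\mathcal T_f$ to a sheaf without sections factors through each step.

**Lemma 4.** *Let $G$ be generic, let $\mathcal T$ be as in Lemma 2, and put $\sigma=|\mathcal T|$. Let $\mathcal T_1$ be either $0$ or $\mathcal T_*$, with class $(a_1,b_1)$, and put $\mathcal T'=\ker(\mathcal T\to\mathcal T_1)$. Then*

$$m(pr_1r_2-\sigma)\le\tau(\mathcal T)+p\,\Gamma\cdot[\mathcal T]+p\,h^1(\mathcal T'|_\Gamma)+\frac pe\big(a_1b_1+p\,\Gamma\cdot[\mathcal T_1]\big). \tag{5}$$

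*Proof.* Let $\xi,\xi_1$ be the classes of the two quotients of $\mathcal E$, let $\rho,\rho_1$ be their ranks, and put $t=h^0(\mathcal T)=h^0(\mathcal T')$.

The pairs $(G,q)$ are parametrized by countably many relative Quot schemes. Stratify these so that $\mathcal T_f$ and $\mathcal T_1$ vary in flat families and all the numbers above are constant. A generic $G$ occurs only in strata that dominate $\mathbb K$. Such a stratum has dimension at least $N$, and so does the associated family of quotients $\mathcal E\to\mathcal T_1$. We bound both dimensions from above.

Call $G_0\in P^{p\times p}$ *regular* if its determinant, as a section of $\mathcal O(p\Gamma)$, vanishes identically on neither $L_1$ nor $L_2$. We may restrict to kernels whose first $p$ columns form a regular matrix.

*Step 1: the classes $\xi_1$.* Fix $\mathcal T_1$. For regular $G_0$, the map $G_0^\top:\mathcal T_1(-\Gamma)^p\to\mathcal T_1^p$ has a cokernel of finite support, so it is onto on $H^1$. Neither sheaf has sections, so the kernel on $H^1$ has dimension $p\,\Gamma\cdot[\mathcal T_1]$.

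Hence the pairs $(G_0,\xi_1)$ with $G_0$ regular and $\xi_1G_0=0$ form a set of dimension $p^2\kappa+p\,\Gamma\cdot[\mathcal T_1]$. Each $\xi_1$ of rank $\rho_1$ that occurs does so for a set of $G_0$ of dimension $p(p\kappa-\rho_1)$. These $\xi_1$ therefore form a set of dimension at most

$$p\,\Gamma\cdot[\mathcal T_1]+p\rho_1. \tag{6}$$

*Step 2: the rank $\rho_1$.* Given $\xi_1$, the kernel $G$ lies in a space of dimension $N-m\rho_1$, and $(G,\xi_1)$ determines the map $\mathcal E\to\mathcal T_1$. Lemma 3 and (6) give

$$N\le a_1b_1+p\,\Gamma\cdot[\mathcal T_1]+p\rho_1+N-m\rho_1 .$$

Thus $e\rho_1\le a_1b_1+p\,\Gamma\cdot[\mathcal T_1]$.

*Step 3: the whole quotient.* Fix $\mathcal T$. The map $H^1(\mathcal T')\to H^1(\mathcal T)$ is injective, and $\xi$ annihilates the constants. So $\xi_1$ determines each of the $p$ components of $\xi$ up to the kernel of $H^1(\mathcal T'(-\Gamma))\to H^1(\mathcal T')$.

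The cokernel of this map is $H^1(\mathcal T'|_\Gamma)$, because $H^1$ is right exact on sheaves of dimension at most one. As $H^0(\mathcal T'(-\Gamma))=0$, the kernel has dimension $\Gamma\cdot[\mathcal T']-t+h^1(\mathcal T'|_\Gamma)$. Counting $\mathcal T$, $\xi$, $G$ and $q$ in this order gives

$$N\le\tau(\mathcal T)+p\big(\Gamma\cdot[\mathcal T]+\rho_1-t+h^1(\mathcal T'|_\Gamma)\big)+(N-m\rho)+(p+m)t .$$

Now insert Step 2 and the bound $\rho-t\ge pr_1r_2-\sigma$ from Lemma 2. ∎

### 4.2 Vector bundles for $3\times3$ kernels

In this subsection $\Gamma=2L$, and all sheaves live on $\Gamma$. This curve has trivial dualizing sheaf and $h^0(\mathcal O_\Gamma)=h^1(\mathcal O_\Gamma)=1$. In particular, $H^1(\mathcal S)^*=\operatorname{Hom}(\mathcal S,\mathcal O_\Gamma)$.

A vector bundle has *type* $(k,d)$ if it has rank $k$ and degree $d$ on each of $L_1,L_2$. Its multiplicity is then $4k$ and its slope is $d/k$. The line bundles of type $(1,0)$ are the bundles $\eta_\theta$, $\theta\in\mathbb C$, obtained by gluing trivial bundles on $2L_1$ and $2L_2$ by $1+\theta z_1z_2$. Dualizing and twisting by $\mathcal O(L)$ or $\eta_\theta$ preserve semistability. We need three elementary facts.

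**(F1)** A nonempty proper subcurve of $\Gamma$ of class $(i,j)$ has Euler characteristic $i+j-ij\ge1$. So subsheaves of $\mathcal O_\Gamma$ of multiplicity $1$, $2$ or $3$ have $\chi\le-1$. Hence $\mathcal O_\Gamma$ and the ideal sheaves $\mathcal I_x$ of points are stable. The bundle $\mathcal O_\Gamma(L_1)$ is semistable, since a nonzero subsheaf of class $(a,b)\ne(2,2)$ has $\chi\le b-1\le(a+b)/2$. The same holds for $\mathcal O_\Gamma(L_2)$.

**(F2)** Let $\mathcal S$ be pure and $\mu\ge1/4$. If all HN slopes of $\mathcal S$ are at most $\mu$, then $h^0(\mathcal S)\le\mu|\mathcal S|$. If all are at least $-\mu$, then $h^1(\mathcal S)\le\mu|\mathcal S|$. It suffices to check this on stable factors. For these, either $h^0=0$ or $h^1=0$, unless the factor is $\mathcal O_\Gamma$.

**(F3)** A semistable bundle $\mathcal V$ of slope greater than $1/4$ is globally generated, because $H^1(\mathcal V\otimes\mathcal I_x)^*=\operatorname{Hom}(\mathcal I_x,\mathcal V^\vee)=0$.

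**Lemma 5.** *Every bundle of type $(k,d)$ belongs to a family, parametrized by an affine space and defined over $\mathbb R$, whose general member is semistable.*

*Proof.* After a common large twist, any two bundles of the same type are globally generated. Then $k-1$ general sections are independent at every point. So both bundles are extensions of some $\eta_\theta(jL)$ by $\mathcal O_\Gamma^{k-1}$, with the same $j>0$. These extensions are parametrized by a vector bundle over the $\theta$-line, defined over $\mathbb R$. Semistability is open, so it remains to find one semistable bundle of each type.

We use induction on $k$. By twisting and dualizing, assume $0\le d\le k/2$. For $d=0$ take $\mathcal O_\Gamma^k$. For $k=2d$ take $(\mathcal O_\Gamma(L_1)\oplus\mathcal O_\Gamma(L_2))^d$.

Suppose that $2d<k\le4d$. If $k<4d$, let $\mathcal V'$ be semistable of type $(4d-k,d)$. If $k=4d$, let $\mathcal V'$ be the structure sheaf of the intersection of $\Gamma$ with a general curve of class $dL$. In both cases $\mathcal V'$ is generated by its $4d$-dimensional space of sections. The kernel $\mathcal W$ of the evaluation map is a bundle of type $(k,-d)$ without sections.

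Let $0\ne\mathcal S\subset\mathcal W$, and let $U\subset H^0(\mathcal V')$ be minimal with $\mathcal S\subset U\otimes\mathcal O_\Gamma$. Then $\dim U\le\dim\operatorname{Hom}(\mathcal S,\mathcal O_\Gamma)=-\chi(\mathcal S)$. The subsheaf of $\mathcal V'$ generated by $U$ has multiplicity at least $(4-k/d)\dim U$; this follows from (F2), and is trivial if $k=4d$. Hence

$$|\mathcal S|\le(k/d)\dim U\le-(k/d)\chi(\mathcal S).$$

So $\mathcal W$ and its dual are semistable.

Suppose that $k>4d>0$, and let $\mathcal V'$ be semistable of type $(k-4d,d)$. By Serre duality there is an extension $0\to\mathcal O_\Gamma^{4d}\to\mathcal V\to\mathcal V'\to0$ whose connecting map $H^0(\mathcal V')\to H^1(\mathcal O_\Gamma)^{4d}$ is bijective. All sections of $\mathcal V$ then lie in $\mathcal O_\Gamma^{4d}$.

Let $\mathcal S\subset\mathcal V$ have $j=\chi(\mathcal S)>0$. The sheaf $\mathcal S\cap\mathcal O_\Gamma^{4d}$ contains $\mathcal O_\Gamma^j$ and has $\chi\le0$. So the image of $\mathcal S$ in $\mathcal V'$ has $\chi\ge j$, and thus multiplicity at least $j(k-4d)/d$. Therefore $|\mathcal S|\ge jk/d$, and $\mathcal V$ is semistable. ∎

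If $\bar G$ is onto, then $\mathcal V_G=\ker(\bar G:\mathcal O_\Gamma^m\to\mathcal P)$ is a bundle of type $(e,-2p)$. Restricting (2) to $\Gamma$ gives $\mathcal E|_\Gamma=\mathcal O_\Gamma^p\oplus\mathcal V_G$.

**Lemma 6.** *If $m\le5p$, then $\mathcal V_G$ is semistable on a nonempty Zariski open subset of $\mathbb K$.*

*Proof.* Denote the eight nonconstant coefficients of $G$ by $K_1,\dots,K_8$. For general $G$, the equations $K_iQ=Q'K_i$ for all $i$ force $Q$ to be scalar. This is an open condition, so one example suffices.

Take $K_1,\dots,K_5$ without a common null vector and $K_1$ onto. Put $K_6=S_1K_1$ and $K_7=S_2K_1$, where $S_1,S_2$ generate the algebra of $p\times p$ matrices. Then $Q'$ commutes with $S_1$ and $S_2$, so it is scalar, and $Q$ is the same scalar.

Fix a general $G$. Let $\iota:\mathcal V_G\to\mathcal O_\Gamma^m$ be the inclusion, and let $\epsilon\in\operatorname{Ext}_\Gamma^1(\mathcal P,\mathcal V_G)$ be the extension class. A variation $\dot G$ deforms $\mathcal V_G$ by $\pm\epsilon\dot G\iota\in H^1(\mathcal End\,\mathcal V_G)$.

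Suppose that $\phi\in\operatorname{End}\mathcal V_G$ is orthogonal to all these classes under Serre duality. Then $\iota\phi\epsilon=0$ in $\operatorname{Ext}_\Gamma^1(\mathcal P,\mathcal O_\Gamma^m)$, so $\iota\phi$ extends to a constant matrix $Q$ on $\mathcal O_\Gamma^m$. This matrix induces a constant matrix $Q'$ on $\mathcal P$ with $\bar GQ=Q'\bar G$. Thus $\phi$ is scalar.

Nonzero scalars pair nontrivially with the deformation given by twisting with $\eta_\theta$. Hence the family $\mathcal V_G\otimes\eta_\theta$ has a surjective Kodaira–Spencer map, so it contains all small deformations of $\mathcal V_G$. By Lemma 5 it has semistable members. ∎

### 4.3 Proof of Theorem 1

**Lower bounds in (a) and (b).** Apply Lemma 4 with $\mathcal T_1=0$. The multiplicity of $\mathcal T|_\Gamma$ is $\sigma_0=\lambda_{1,1}+\lambda_{1,2}+\lambda_{2,1}+\lambda_{2,2}$, and $|\mathcal T_f|\le\sigma-\sigma_0$. Hence

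$$\tau(\mathcal T)\le\tfrac14\sigma^2+\tfrac14(\sigma-\sigma_0)^2-\tfrac14\sigma_0^2=\tfrac12\sigma(\sigma-\sigma_0).$$

The sheaf $\mathcal T|_\Gamma$ is a quotient of $\mathcal O_\Gamma^p\oplus\mathcal V_G$. By Lemma 6, its largest pure quotient has HN slopes at least $-2p/e$. So (F2) gives $h^1(\mathcal T|_\Gamma)\le2p\sigma_0/e$, and (5) yields

$$4mp\le\sigma\Big(m+2p+\max\Big\{\frac\sigma2,\frac{2p^2}e\Big\}\Big),\qquad \sigma\le n-4p. \tag{7}$$

If $\sigma\le4p^2/e$, the bracket equals $m(m+p)/e$. Then $n\ge4p+4pe/(m+p)=\nu$.

Now let $\sigma>4p^2/e$. If $m\le3p$, then $n>6p\ge\nu$. If $3p<m<5p$, put $x=n/p$. Then (7) gives $x(x-4)\ge2(m/p)(8-x)$. The assumption $n<0.96\nu$ would imply $x<6.4$ and $m/p>x/(7.68-x)$, and hence

$$x^2-13.68x+46.72<0 .$$

This is impossible, since the polynomial decreases on $x\le6.4$ and equals $0.128$ at $6.4$.

**Upper bounds in (a) and (b).** Put $\ell=\lfloor\nu/4\rfloor+1>p$. If $e=1$, the standard realization has $4p+2\le4\ell$ states. So let $e\ge2$. Since $\nu/4<(m+p)/2\le m-1$ and $m<\nu$, we have

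$$p<\ell<m<4\ell,\qquad \ell(m+p)>2mp .$$

A *factorization* is a pair of surjections

$$\mathcal O_\Gamma^m\xrightarrow{\ \beta\ }\mathcal F\xrightarrow{\ \gamma\ }\mathcal P,$$

where $\mathcal F$ is a bundle of type $(\ell,\ell)$ and $\mathcal F(-L)$ is acyclic. Put $\mathcal K=\ker\beta$ and $\mathcal R=\ker\gamma$. We show that almost every $\bar G$ is the composite of a real factorization, and then derive a realization of size $(2\ell,2\ell)$.

*Step 1: a factorization with $\mathcal K$ and $\mathcal R$ semistable.* Start with $\mathcal F=\eta_1(L)^\ell$. The bundle $\eta_1$ is stable, nontrivial and of slope zero, hence acyclic. By (F3), both $\mathcal F$ and $\mathcal F^\vee(\Gamma)$ are globally generated. Since $p<\ell<m$, general maps $\beta$ and $\gamma$ are onto. Since $m<h^0(\mathcal F)$, a general $\beta$ also satisfies $H^0(\mathcal K)=0$.

Deform $\mathcal K$ to a semistable bundle by Lemma 5. Its inclusion in $\mathcal O_\Gamma^m$ follows the deformation, because $H^1(\mathcal K^\vee)=H^0(\mathcal K)^*=0$. So does $\gamma$, because $H^1(\mathcal F^\vee(\Gamma))=H^0(\mathcal F(-\Gamma))^*=0$.

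Next deform $\mathcal R$ to a semistable bundle. The extension class of $\mathcal F$ follows the deformation, because $H^1$ commutes with base change on a curve. So does $\beta$, because $H^1(\mathcal F)=0$. The conditions obtained earlier are open and therefore persist.

*Step 2: semistability of $\mathcal V_G$.* Write $\gamma\beta=\bar G$. There is an exact sequence $0\to\mathcal K\to\mathcal V_G\to\mathcal R\to0$. The inequality $\ell(m+p)>2mp$ gives

$$\mu(\mathcal K)=-\frac\ell{m-\ell}<-\frac{2p}e=\mu(\mathcal V_G)<\mu(\mathcal R). \tag{8}$$

Thus $H^1(\mathcal K^\vee\otimes\mathcal R)=\operatorname{Hom}(\mathcal R,\mathcal K)^*=0$. This is the obstruction space for deforming the subbundle $\mathcal K$ along with $G$. So the kernels admitting a factorization with $\mathcal K$ semistable contain a nonempty open set. By Lemma 6, we can choose one for which $\mathcal V_G$ is semistable too.

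*Step 3: real factorizations.* Place this $\mathcal K$ in a family $(\mathcal K_s)_{s\in S}$ as in Lemma 5. Let $\Omega\subset S\times\mathbb K$ be the open set where $\bar G$ is onto and both $\mathcal K_s$ and $\mathcal V_G$ are semistable. By (8), $H^1(\mathcal K_s^\vee\otimes\mathcal V_G)=0$ on $\Omega$. So the spaces $\operatorname{Hom}(\mathcal K_s,\mathcal V_G)$ form a vector bundle over $\Omega$, defined over $\mathbb R$.

Consider the maps $\iota$ that are injective on every fibre and for which $(\mathcal O_\Gamma^m/\iota\mathcal K_s)(-L)$ is acyclic. They form an open subset of this bundle, which is nonempty by Step 2. Its images in $\Omega$ and in $\mathbb K$ are open.

A nonempty Zariski open subset of an affine space contains real points. For almost every real $G$, we can therefore choose first a real $s$ and then a real $\iota$. This gives a real factorization of $\bar G$.

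*Step 4: the realization.* The origin does not lie on $\Gamma$, so the Koszul sequence

$$0\to\mathcal F(-L)\to\mathcal F(-L_1)\oplus\mathcal F(-L_2)\xrightarrow{(w_1,w_2)}\mathcal F\to0$$

is exact. Put $U_k=H^0(\mathcal F(-L_k))$. Acyclicity of $\mathcal F(-L)$ gives $\dim U_k=2\ell$ and $H^0(\mathcal F)=w_1U_1\oplus w_2U_2$.

The map $\gamma$ sends a real basis of $U_k$ into $H^0(\mathcal P(-L_k))=H^0(\mathcal O(\Gamma-L_k))^p$. Let these polynomial vectors be the columns of $\Phi_k$. Modulo constants, the columns of $\Phi Z$ span $\gamma H^0(\mathcal F)$, which contains the columns of $\Phi$ and of $G$. Lemma 1 applies.

**Lower bound in (c).** We use the sheaves $\mathcal F'\subset\mathcal F$ from Lemma 2. The map $\mathbb C^m\to H^0(\mathcal P)$ has generic rank $\min\{m,8p\}$ and factors through $H^0(\mathcal F')$. By (3), $h^0(\mathcal F)=n$, so $n\ge\min\{m,8p\}$.

Similarly, $H^0(\mathcal O(L_1))^m\to H^0(\mathcal P(L_1))$ factors through a subspace of $H^0(\mathcal F(L_1))$, and (3) gives $h^0(\mathcal F(L_1))=2n-n_1$. The target consists of the polynomial vectors of bidegree at most $(3,2)$ modulo $\mathbb C^p+w_1\mathbb C^p$. It has dimension $10p$.

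For $m\ge5p$ this map is generically onto. Indeed, it is onto if the columns of $G$ include all products of a unit vector with one of

$$w_1^2,\quad w_2,\quad w_1^2w_2,\quad w_2^2,\quad w_1^2w_2^2 .$$

Thus $2n-n_1\ge10p$, and by symmetry $2n-n_2\ge10p$. Adding gives $3n\ge20p$.

**Upper bound in (c).** By appending generic columns, assume $m\ge\lceil20p/3\rceil$. We work over $\mathbb R$. Let $W\subset P^p$ be the span of the constant vectors and the columns of $G$. It is a general subspace containing the constants, of codimension

$$c=\max\{8p-m,0\}\le p+\lfloor p/3\rfloor .$$

The spaces $W_k=\{f\in W:w_kf\in W\}$ have dimension at least $6p-2c$. The intersection $w_1W_1\cap w_2W_2$ consists of the vectors $w_1w_2g$, with $g$ of bidegree at most $(1,1)$, such that

$$w_1g,\ w_2g,\ w_1w_2g\in W .$$

These $3c$ linear conditions on $g$ are generically independent. To see this, define $W$ by any $c$ of the following $p+\lfloor p/3\rfloor$ functionals:

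- for each component, its coefficient of $w_1w_2$;
- for each of $\lfloor p/3\rfloor$ disjoint triples of components, the sum of the coefficients of $w_1^2w_2$ in the first, $w_1w_2^2$ in the second and $w_1^2w_2^2$ in the third.

A functional of the first kind prescribes the coefficients of $1,w_1,w_2$ in one component of $g$. Modulo these, a functional of the second kind prescribes the coefficient of $w_1w_2$ in three components. This proves independence.

It follows that

$$\dim(w_1W_1+w_2W_2)\ge2(6p-2c)-(4p-3c)=8p-c .$$

So this sum is the whole space $\{f\in W:f(0)=0\}$. Choose a basis of it from $w_1W_1\cup w_2W_2$ and write the basis as $\Phi Z$. Lemma 1 gives a realization with $8p-c=\min\{m,8p\}$ states. ∎

### 4.4 Proof of Theorem 2

**Part (a).** Put $\ell=\lceil mpr_2/(pr_2+es)\rceil$. If $s=r_2$, use the standard realization. If $\ell=m$, use the standard realization with the two directions interchanged, and add idle states. We may thus assume $0<s<r_2$ and $p<\ell<m$.

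We use a result of Van Dooren and Dopico (2018). A general polynomial matrix of a given positive degree, with fewer rows than columns, has full row rank everywhere, including at infinity, and its right minimal indices differ by at most one. In other words, its kernel is a *balanced* bundle on $\mathbb P^1$: the degrees of its summands differ by at most one.

On the $w_2$-line, choose general real maps

$$\mathcal O^m\xrightarrow{V_0}\mathcal O(s)^\ell\xrightarrow{U_0}\mathcal O(r_2)^p .$$

They are onto, with balanced kernels $\mathcal K$ and $\mathcal R$. Put $g_0=U_0V_0$. The bundle $\ker g_0$ is an extension of $\mathcal R$ by $\mathcal K$, with degree per rank $-pr_2/e$.

The degree per rank of $\mathcal K$ is $-\ell s/(m-\ell)$. By the choice of $\ell$, this is at most $-pr_2/e$, and hence at most that of $\mathcal R$. Balancedness now gives $H^1(\mathcal K^\vee\otimes\mathcal K)=H^1(\mathcal K^\vee\otimes\mathcal R)=0$. So $H^1(\mathcal K^\vee\otimes\ker g_0)=0$, and the linear map

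$$\operatorname{Hom}(\mathcal K,\mathcal O^m)\to\operatorname{Hom}(\mathcal K,\mathcal O(r_2)^p),\qquad\iota\mapsto g\iota, \tag{9}$$

is onto at $g=g_0$.

By Cramer's rule, there is a real rational function $\iota(g)$ with $g\,\iota(g)=0$ whose value at $g_0$ is the inclusion of $\mathcal K$. For almost all $g$, the map (9) is onto and $\iota(g)$ is injective on fibres with cokernel $\mathcal O(s)^\ell$, since these conditions are open.

Let $R=\mathbb R[z_1]/(z_1^{r_1})$ and $\tilde G=z_1^{r_1}G$, and take $g=\tilde G|_{z_1=0}$. Surjectivity of (9) allows us to lift $\iota(g)$, order by order in $z_1$, to a solution of $\tilde G\iota=0$ over $R$. The cokernel of this lift is again $\mathcal O(s)^\ell$, because $H^1(\mathbb P^1,\mathcal O)=0$. Hence

$$\tilde G\equiv UV\pmod{z_1^{r_1}},$$

where $U$ is $p\times\ell$ of degree at most $r_2-s$ in $w_2$, and $V$ is $\ell\times m$ of degree at most $s$ in $w_2$.

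Write $U=\Lambda\hat U(z_1)$ and $V=\hat V(z_1)\Lambda'$, where

$$\Lambda=[I_p\ \ w_2I_p\ \cdots\ w_2^{r_2-s}I_p],\qquad\Lambda'=[I_m\ \ w_2I_m\ \cdots\ w_2^sI_m]^\top .$$

For $1\le i\le r_1$, let $M_i$ be the coefficient of $z_1^{r_1-i}$ in $\hat U\hat V$. Choose a constant matrix $M_0$ with $\Lambda M_0\Lambda'=G(0,w_2)$. Then

$$G=\Lambda\Big(\sum_{i=0}^{r_1}M_iw_1^i\Big)\Lambda' .$$

The middle factor has a 1-D realization on the $\ell r_1$-dimensional space $R^\ell$. Its state map is multiplication by $z_1$, its input map is $\hat V$, and its output map sends $x$ to the coefficient of $z_1^{r_1-1}$ in $\hat Ux$. The outer factors are delay lines with $p(r_2-s)$ and $ms$ states. The series connection has size $(\ell r_1,\,pr_2+es)$.

**Part (b).** The bounds $n_k\ge pr_k$ and $\sigma\le\Delta$ follow from Lemma 2. We apply Lemma 4 with $\mathcal T_1=\mathcal T_*$.

The function $\|(a,b)\|=\sqrt{ab/(r_1r_2)}$ is monotone and superadditive on nonnegative classes. Put

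$$v=\|p\Gamma+[\mathcal T]\|,\quad v_1=\|p\Gamma+[\mathcal T_1]\|,\quad\alpha=\|[\mathcal T_f]\|,\quad\delta=\|[\mathcal T'/\mathcal T_f]\| .$$

Then $v_1\ge p$, $v\ge v_1+\alpha+\delta$ and $n_1n_2\ge v^2r_1r_2$.

By construction, $\mathcal T'/\mathcal T_f$ is a successive extension of structure sheaves $\mathcal O_Y$. If the divisorial part of $Y\cap\Gamma$ has class $(i,j)$, then

$$h^1(\mathcal O_{Y\cap\Gamma})=h^2(\mathcal O(-iL_1-jL_2))\le ij\le r_1r_2\|(i,j)\| ,$$

since $(i,j)\le(r_1,r_2)$. Moreover, $\mathcal T_f|_\Gamma$ has finite support. Right exactness and superadditivity give $h^1(\mathcal T'|_\Gamma)\le r_1r_2\delta$. Dividing (5) by $r_1r_2$, we obtain

$$mp-\frac{m\Delta}{r_1r_2}\le v^2-p^2+\Theta,\qquad\Theta=\alpha^2+p\delta+\frac pe(v_1^2-p^2). \tag{10}$$

If $m>4p$, then $\Theta\le(v^2-v_1^2)+(v_1^2-p^2)\le v^2$. This proves the third inequality.

Let $m\le4p$. If $v^2\ge mp$, there is nothing to prove. Otherwise $v<2p$, so $\alpha\le p$ and

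$$\Theta\le p(v-v_1)+\frac pe(v_1^2-p^2)\le\max\Big\{p(v-p),\ \frac pe(v^2-p^2)\Big\},$$

by convexity in $v_1\in[p,v]$. Both entries are at most $p^2$, so (10) gives the second inequality.

If $m\le3p$, then $e\le v+p$, and the maximum is the second entry. Multiplying (10) by $e/m$ then gives the first inequality.

**Part (c).** Let $\ell$ be an integer nearest to $\sqrt{mp}$, and let $s\ge0$ be the least integer with $pr+es\ge mpr/\ell$. Then $s\le r$, and part (a) gives

$$n_{\min}\le\ell r+\frac{mpr}\ell+e=2r\sqrt{mp}+\frac{r(\ell-\sqrt{mp})^2}\ell+e\le2r\sqrt{mp}+\frac r{4p}+e .$$

For the lower bounds, use $n_1n_2\le n^2/4$ and put $n_*=2r\sqrt{mp}$. If $m\le4p$ and $n<n_*$, part (b) gives

$$n_*-n\le\frac{4m(n-2pr)}{n+n_*}\le\frac{2m(n_*-2pr)}{n_*}=\frac{2e}{1+\sqrt{p/m}}\le\frac43e .$$

If $m>4p$, it gives $2mpr^2\le n^2+2mn\le(n+m)^2$. ∎

## 5. Special cases and examples

The lower bounds extend the exact minimality of the standard realization to some unequal channel sizes.

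**Corollary 1.** *For almost all kernels, $n_{\min}=pr_1+mr_2$ in each of the following cases:*

1. *$r_1=r_2=2$ and $2e^2<m+p$;*
2. *$r_1=r_2=r$ and $e^2(r+4)\le2(m+p)$;*
3. *$m\le3p$ and $pr_1\ge\max\{m,e^2\}\,r_2$.*

*If $r_1=r_2=2$ and $e^2>2(m+p)$, the standard realization is nonminimal for almost all kernels.*

*Proof.* In all three cases $m\le3p$. The statements for $3\times3$ kernels follow from Theorem 1 and the identity $2(m+p)-\nu=2e^2/(m+p)$.

In cases 2 and 3, suppose that $n\le pr_1+mr_2-1$, so that $\Delta\le er_2-1$. In case 2,

$$4(n_1n_2+e\Delta-mpr^2)\le r\big(e^2(r+4)-2(m+p)\big)+1-4e<0 .$$

In case 3, $n_1\ge pr_1\ge n/2$ gives $n_1n_2\le pr_1(mr_2-1)$, while $e\Delta<pr_1$. Both conclusions contradict Theorem 2(b). ∎

**Example 1 ($3\times3$ kernels).** Theorem 1 gives the following values for almost all kernels.

| $(p,m)$ | Standard realization | $n_{\min}$ |
|---|---|---|
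| $(2,5)$ | 14 | 12 |
| $(64,72)$ | 272 | 272 |
| $(64,128)$ | 384 | 342 to 344 |
| $(128,256)$ | 768 | 683 or 684 |
| $(64,192)$ | 512 | 384 to 388 |
| $(64,256)$ | 640 | 394 to 412 |
| $(64,320)$ | 768 | 427 |

**Example 2 (channel ratio four).** Let $m=4p$ and $r_1=r_2=r$, with $r$ divisible by three. The standard realization has $5pr$ states. For almost all kernels, Theorem 2(a) with $s=r/3$ gives a realization of size $(2pr,2pr)$, and Theorem 2(c) shows that

$$4p(r-1)\le n_{\min}\le4pr .$$

## 6. Conclusion

For almost all $3\times3$ kernels with unequal channel sizes, we determined the minimal Roesser dimension within four states when the channel ratio is at most three, and exactly when it is at least five. For square kernels of any size and channel ratio at most four, the generic minimal dimension is $2r\sqrt{c_{\rm in}c_{\rm out}}$ up to the error in Theorem 2(c).

Some gaps remain. For $3\times3$ kernels with ratio between three and five, the bounds differ by four percent plus four states. For large kernels with ratio above four, their leading terms differ by a factor of about $\sqrt2$. We also give no explicit test that decides whether a particular kernel lies in the exceptional set.
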